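# The Uniform-Cost Inverse Convex Ordered 1-Median Problem on Every Minor-Closed Class of Unweighted Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse convex ordered 1-median problem asks for a cheapest change of edge lengths, within given bounds, after which a given vertex is an optimal location. We classify this problem on every class of trees closed under edge contraction, for unit vertex weights, uniform costs, lengths that stay positive, and nondecreasing multipliers given in the input. The answer is governed by a number $h\in\{0,1,2,\dots,\infty\}$ that measures the pendant subtrees occurring in the class. The problem is polynomially solvable if $h=0$ and *NP*-hard otherwise. For $1\le h<\infty$ we give an $(h+\varepsilon)$-approximation algorithm, and the factor $h$ is optimal under the Small-Set Expansion Hypothesis. Unless $P=NP$, a polynomial-time approximation scheme exists exactly when $h\le1$, and a constant factor is attainable exactly when $h<\infty$. We also determine the classes with a fully polynomial scheme. In particular, the problem on caterpillars is strongly *NP*-hard, yet it has a polynomial-time approximation scheme.

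*Keywords.* Inverse optimization, Ordered median function, Caterpillar, Approximation scheme, Complexity.

## 1. Introduction

The ordered median function sorts the distances from a facility to its customers and adds them with rank-dependent multipliers. The median, center and $k$-centrum objectives are special cases; see Nickel and Puerto [15]. In the inverse problem the facility is already in place, and the data must be adjusted as cheaply as possible to make its position optimal.

For the classical objectives, trees are a tractable setting. Burkard et al. [5] solved the inverse 1-median problem on trees with variable weights. The inverse center problem is *NP*-hard on networks, as shown by Cai et al. [6], but Alizadeh and Burkard [1] solved it efficiently on unweighted trees.

For ordered medians the situation is different. Gassner [10] proved that the convex problem with variable edge lengths is *NP*-hard on unweighted trees, and gave a polynomial algorithm for the unweighted $k$-centrum case. Polynomial algorithms are also known under the Chebyshev norm and Hamming distance [13], and when the modification bounds are relaxed [14]. The latter paper proves *NP*-hardness on the line as well. Nguyen [12] restricted the shape of the tree instead. He treated unweighted paths with uniform costs and unweighted stars, and proposed caterpillars and the real line as the next cases. We know of no published approximation guarantee for the hard cases.

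This paper determines how the shape of the tree controls the uniform-cost convex problem. To each class $\mathcal T$ closed under contraction we assign a number $h(\mathcal T)$. Roughly, it is the largest size of a pendant subtree that can occur arbitrarily often beside another large pendant subtree. The results are listed below. As usual, PTAS and FPTAS mean polynomial-time and fully polynomial-time approximation scheme, and the lower bounds assume $P\ne NP$.

| $h(\mathcal T)$ | Example | Algorithm | Lower bound |
|---|---|---|---|
| $0$ | paths, stars | exact, polynomial | |
| $1$, some double star missing | paths with extra leaves at one end | FPTAS | *NP*-hard |
| $1$, all double stars present | caterpillars | PTAS | no FPTAS |
| $2\le h<\infty$ | paths with attached subtrees of at most $h$ vertices | factor $h+\varepsilon$ | no PTAS; no factor $h-\varepsilon$ under the Small-Set Expansion Hypothesis |
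| $\infty$ | all trees | | no constant factor |

The main difficulty is that optimality of the given vertex must be reached exactly, so only the cost may be approximated.

Section 2 defines the problem and states the classification. Section 3 treats the polynomial cases. Section 4 develops the approximation schemes for points on a line. Section 5 transfers them to trees and proves the lower bounds. The reduction for double stars is in the Appendix.

## 2. Problem Definition and Optimality Criterion

Let $T=(V,E)$ be a tree with $n$ vertices of weight one and edge lengths $\ell_e>0$. Let $0\le\lambda_1\le\dots\le\lambda_n$ and $\Lambda=\sum_i\lambda_i$. An *ordered 1-median* is a point $\rho$ of $T$ that minimizes $\sum_i\lambda_i d(\rho,v_{(i)})$, where the vertices are sorted by nondecreasing distance from $\rho$.

In the inverse problem a vertex $v^*$ is given. We may replace $\ell_e$ by $\ell_e+p_e-q_e$, where $0\le p_e\le\bar p_e$ and $0\le q_e\le\bar q_e<\ell_e$. Bounds may be zero. The task is to make $v^*$ an ordered 1-median at minimum cost $\sum_e(c_e^+p_e+c_e^-q_e)$. All data, including $\lambda$, are rational inputs. Costs are *uniform*, that is $c_e^\pm=1$, unless stated otherwise. We write $\mathrm{Inv}(\mathcal T)$ for the uniform-cost problem on the trees of a class $\mathcal T$.

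A *branch* is a component $B$ of $T-v^*$. Sort the vertices by distance from $v^*$, putting those of $B$ first in every tie, and let $\Lambda_B$ be the sum of the multipliers received by $B$. No other sorted order gives $B$ a smaller sum.

**Theorem 2.1.** *(Optimality criterion, see [10, 11, 12]) The vertex $v^*$ is an ordered 1-median if and only if $\Lambda_B\le\Lambda/2$ for every branch $B$.*

Assume that a branch $L$ violates the criterion, and put $R=V\setminus L$. We call $L$ and $R$ the *sides*. If $z_{(j)}$ and $y_{(i)}$ are the sorted distances from $v^*$ in $L$ and in $R$, then

$$\Lambda_L=\sum_j\lambda_{j+|\{i:\,y_{(i)}<z_{(j)}\}|}=\Lambda-\sum_i\lambda_{i+|\{j:\,z_{(j)}\le y_{(i)}\}|}.\tag{1}$$

Thus $\Lambda_L$ does not increase when the $y_{(i)}$ increase or the $z_{(j)}$ decrease. Nor does it increase under any change that preserves all valid inequalities $d(v^*,v)\le d(v^*,w)$ with $v\in L$ and $w\in R$.

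Root $T$ at $v^*$ and assign each edge to the side of its lower end. The leaves of a side are its childless vertices. Put $u_e=\bar q_e$ on $L$ and $u_e=\bar p_e$ on $R$. A *modification* is a vector $0\le x\le u$; it shortens the edges of $L$ and lengthens those of $R$. It is *sufficient* if $\Lambda_L(x)\le\Lambda/2$. By (1), the sufficient modifications form a compact set. The next lemma extends [12, Propositions 3.3 and 3.4] to trees.

**Lemma 2.2.** *For arbitrary positive costs, solutions of the inverse problem and sufficient modifications can be converted into each other in polynomial time without increasing the cost.*

*Proof.* Given a solution, discard the increases on $L$ and the reductions on $R$. The result is sufficient by (1).

Conversely, let $x$ be sufficient, and let $\theta\in(0,1]$ be minimal such that $\theta x$ is sufficient. This is one of the $O(n^2)$ values at which a vertex of $L$ meets a vertex of $R$. An order that is sorted just before $\theta$ is still sorted at $\theta$. It gives more than $\Lambda/2$ to $L$, hence less than $\Lambda/2$ to every other branch. So $\theta x$ satisfies Theorem 2.1. □

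We therefore look for a cheapest sufficient modification. One exists if and only if $u$ is sufficient, which we assume. Its cost $\mathrm{OPT}$ is at most the cost of $u$. It is at least the smallest unit cost times the smallest positive difference of two initial distances. By trying polynomially many values and keeping the best result, an algorithm may thus assume that it knows a number $C$ with

$$\mathrm{OPT}\le C\le2\,\mathrm{OPT}.\tag{2}$$

**Definition 2.3.** A *pendant subtree* is a component of $T-e$ for an edge $e$. The tree $T$ is *$(h,k)$-rich* if it has $k+1$ pairwise disjoint pendant subtrees, one with at least $k$ vertices and the others with at least $h$ vertices each. Let $h(\mathcal T)$ be the supremum of the integers $h\ge1$ such that $\mathcal T$ contains an $(h,k)$-rich tree for every $k$. If there is no such integer, put $h(\mathcal T)=0$.

Paths and stars have value $0$. For $h\ge1$, consider the trees containing a path whose removal leaves components of at most $h$ vertices. This class has value $h$, because every larger pendant subtree contains an end of the path. For $h=1$ these trees are the caterpillars. The *double star* $D_k$ consists of two adjacent vertices with $k$ leaves each.

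If $h(\mathcal T)=h<\infty$, there is a constant $k\ge2$ such that no tree of $\mathcal T$ is $(h+1,k)$-rich. Both sides are pendant subtrees, so every instance has the following property.

**(S)** Either one side has fewer than $k$ vertices, or neither side contains $k$ disjoint pendant subtrees with more than $h$ vertices each.

**Theorem 2.4.** *Let $\mathcal T$ be a class of trees closed under edge contraction, and let $h=h(\mathcal T)$.*

1. *If $h=0$, then $\mathrm{Inv}(\mathcal T)$ is polynomially solvable. Otherwise it is NP-hard.*
2. *If $1\le h<\infty$, it has a polynomial-time $(h+\varepsilon)$-approximation for every fixed $\varepsilon>0$.*
3. *If $h=1$ and $\mathcal T$ misses some double star, it has an FPTAS. If $\mathcal T$ contains all double stars, it is strongly NP-hard (under Turing reductions) and has no FPTAS unless $P=NP$.*
4. *Unless $P=NP$, it has no PTAS if $h\ge2$, and no constant-factor approximation if $h=\infty$.*
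5. *Under the Small-Set Expansion Hypothesis, if $2\le h<\infty$, approximation within any fixed factor below $h$ is NP-hard.*

The theorem combines Theorems 3.3, 5.1, 5.6 and 5.7.

## 3. The Inverse Problem on Trees with Few Leaves or a Small Side

Call an edge *saturated* if $x_e=u_e$ and *fractional* if $0<x_e<u_e$. A modification is *normal* if $x_e>0$ implies that all edges above $e$ are saturated. As on paths [12], modifications can be pushed towards the root.

**Lemma 3.1.** *Some optimal modification is normal.*

*Proof.* Choose an optimal $x$ that maximizes the total displacement of the vertices. Suppose that $x_e>0$ and that an edge $f$ above $e$ is not saturated. Transfer a small amount from $e$ to $f$. The cost is unchanged, no displacement decreases, and some displacement increases. This is a contradiction. □

**Lemma 3.2.** *If one side has fewer than $k$ leaves, we can compute a set $X$ of $n^{O(k)}$ numbers that contains all entries of some normal optimal modification.*

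*Proof.* Choose a normal optimal $x$ with the fewest fractional edges and, subject to this, the most ties between $L$ and $R$. The path from $v^*$ to a vertex $v$ has at most one fractional edge $e(v)$. If it has none, put $e(v)=o$, where $o$ is a new symbol with $x_o=0$. The modified distance of $v$ is $b-x_{e(v)}$ on $L$ and $b+x_{e(v)}$ on $R$. Here $b$ lies in the set $P$ of at most $n^2$ distances obtained by saturating an initial segment of the path to a vertex.

Form a graph on $o$ and the fractional edges, joining $e(v)$ to $e(w)$ whenever $v\in L$ and $w\in R$ are tied. For such a pair, $x_{e(v)}+x_{e(w)}\in P-P$.

Suppose that a component avoids $o$. Add $t$ to its edges in $L$ and subtract $t$ from its edges in $R$, choosing the sign of $t$ so that the cost does not increase. All ties between the sides persist. Increase $|t|$ until a new tie appears or an edge ceases to be fractional. The modification stays normal and sufficient, contrary to the choice of $x$.

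Hence every fractional edge is connected to $o$ by a path that alternates between the sides. One side has fewer than $k$ fractional edges, so the path has length less than $2k$. We may therefore let $X$ consist of $0$, the bounds $u_e$, and all sums of fewer than $2k$ elements of $P-P$. □

If both sides have fewer than $k$ leaves, we enumerate. A normal modification is determined by the last modified edge on each root-leaf path and its value. This gives at most $(n|X|)^{2k}$ candidates.

If one side has fewer than $k$ vertices, we enumerate its modification in at most $|X|^k$ ways. For each vertex of this side, count the vertices of the other side that precede it. By (1), this vector of counts determines $\Lambda_L$. It takes at most $(n+1)^k$ values, and it is a sum of contributions of the vertices of the other side.

We then work upwards through the other side. For each edge $e$ and each vector, we store the least cost of a normal modification of $e$ and the edges below it for which the vertices below $e$ contribute this vector, assuming that all edges above $e$ are saturated. There are two possibilities. Either $x_e\in X\cap[0,u_e)$ and no edge below $e$ is modified, or $x_e=u_e$ and the tables of the child edges are combined one at a time. Combining the tables at $v^*$ gives the optimum.

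For $h=0$, property (S) says that one of these two situations occurs.

**Theorem 3.3.** *For fixed $k$, the uniform-cost problem is polynomially solvable if both sides have fewer than $k$ leaves, or if one side has fewer than $k$ vertices. In particular, $\mathrm{Inv}(\mathcal T)$ is polynomially solvable if $h(\mathcal T)=0$.*

## 4. The Inverse Problem on the Line

In the *point problem* we are given $n$ points, divided into sides $L$ and $R$, and multipliers as before. Point $i$ has a *start* $a_i$, a *limit* $b_i$ and a unit cost $c_i>0$. We have $b_i\ge a_i$ on $R$ and $b_i\le a_i$ on $L$. A *placement* puts each point at a position $y_i$ between its start and its limit, at cost $\sum_i c_i|y_i-a_i|$. It is sufficient if (1), evaluated at these positions, is at most $\Lambda/2$. We seek a cheapest sufficient placement.

By the argument of Lemma 2.2, this covers the unweighted inverse problem on the real line with variable coordinates, provided that the bounds keep each customer strictly on its side of the facility. We again assume $0<\mathrm{OPT}<\infty$ and (2).

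### 4.1. General Case

Suppose that the unit costs take $\kappa$ values. A *group* consists of the points with the same side and unit cost. We describe a near-optimal placement of each group by labels, of which only $O(\log n)$ bits are relevant at any one position. The construction uses a dyadic dissection, as in Arora [3], and a one-dimensional form of the well-separated pairs of Callahan and Kosaraju [7]. Related rounding over a hierarchy of intervals occurs in flow-time scheduling [2].

Fix an integer $K\ge4$ and a group of $R$ with $n'$ points. Groups of $L$ are treated by reflection. For this group, choose the unit of length so that moving one point by one unit costs $C/(K^2n)$. No point moves more than $K^2n$ units in an optimal placement, so we tighten the limits to $b_i-a_i\le K^2n$.

Let $\nu$ be the least integer with $2^\nu\ge K^2n$. A *cell* of level $j\in\{0,\dots,\nu\}$ is an interval $A=[A^-,A^+)$ of length $|A|=2^j$ with $A^-\in2^j\mathbb Z$. Its *horizon* is
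$$\omega(A)=A^-+K|A|.$$
If $j<\nu$ and $\hat A$ is the parent cell, then $[\omega(A),\omega(\hat A))$ consists of $K$ or $K-1$ cells $B$ of level $j$. If $A$ contains a start, each such pair $\sigma=(A,B)$ is a *link*. It has level $j$, size $|\sigma|=|A|$ and *span* $[A^-,B^+]$. The span has length at most $2K|\sigma|$.

Let $\omega_i$ be the horizon of the level-zero cell containing $a_i$, so $a_i<\omega_i\le a_i+K$. The cells $B$ of all links $(A,B)$ with $a_i\in A$ tile an interval that begins at $\omega_i$ and ends beyond $b_i$. We shall use the following implication:

$$a_i\in A,\quad y\ge\omega(A)\quad\Longrightarrow\quad y-a_i\ge(K-1)|A|.\tag{3}$$

Give *priority* to points with larger limits, breaking ties by index. A *quota* $Q$ assigns a nonnegative integer to each link. The link $(A,B)$ *selects* the $Q(A,B)$ points of highest priority that start in $A$, or all of them if there are fewer. The quota defines the placement

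$$y_i(Q)=\min\Big\{b_i,\ \max\big(\{\omega_i\}\cup\{B^+:(A,B)\text{ selects }i\}\big)\Big\}.\tag{4}$$

A placement $y'$ of the group *dominates* $y$ if $y'_{(i)}\ge y_{(i)}$ for all $i$. By (1), replacing a group's placement by a dominating one preserves sufficiency.

**Lemma 4.1.** *Every placement $y$ of the group, with total displacement $D$, is dominated by a placement $y'$ with total displacement $D'\le\frac{K-1}{K-2}D$ in which every cell $A$ satisfies:*

$(*)$ *if $i$ and $j$ start in $A$, $j$ has priority over $i$, and $y'_i\ge\omega(A)$, then $y'_j\ge y'_i$.*

*Proof.* At level $\nu$ the condition is vacuous. Treat the other cells by decreasing level. At a cell $A$, let $U$ be the set of points that start in $A$ and currently lie to the left of $\omega(\hat A)$. By $(*)$ for $\hat A$, all other points starting in $A$ have priority over those of $U$.

Suppose that $m$ points of $U$ lie at or beyond $\omega(A)$. Give their positions, in decreasing order, to the $m$ points of $U$ with highest priority. This is admissible: the $s$-th largest of these positions lies to the right of $A$ and is at most the $s$-th largest limit in $U$. Each point left without a position receives one of the vacated positions, raised to its own start if necessary. Its new position is smaller than $\omega(A)$, hence within its limit. Each raise is at most $|A|$.

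The new placement dominates the old one and satisfies $(*)$ for $A$. Only positions to the left of $\omega(\hat A)$ were involved, so the cells treated earlier keep the property.

The displacement grows by at most $m|A|$. Charge $|A|$ to each of the $m$ chosen points. These points are never moved or charged again. By (3), $D'-D\le D'/(K-1)$. □

Two links are *adjacent* if their spans meet and their levels differ by at most one. The three possible levels contribute at most $6K+1$, $4K+1$ and $3K+1$ cells $A$. Hence a link has at most $\Delta=14K^2$ neighbors. Put
$$\eta=K^{-2},\qquad\gamma=\eta/(4\Delta).$$
A *labeling* $\xi$ gives each link an integer between $-1$ and $\lceil\log_{1+\eta}n\rceil$. It defines the quota $Q(\sigma)=\lfloor(1+\eta)^{\xi(\sigma)}\rfloor$. The labeling is *smooth* if adjacent labels differ by at most $\lceil\log_{1+\eta}(1/\gamma)\rceil=O(K^2\log K)$.

**Lemma 4.2.** *Every placement of the group with total displacement $D$ is dominated by the placement of a smooth labeling with total displacement at most $(1+22/K)D+Kn'$.*

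*Proof.* Take $y'$ from Lemma 4.1. Let $Q_0(A,B)$ be the number of points that start in $A$ and satisfy $y'_i\ge B^-$. By $(*)$, the link selects exactly these points.

If $y'_i<\omega_i$, then $y_i(Q_0)=\min\{b_i,\omega_i\}$. Otherwise $y_i(Q_0)=\min\{b_i,B^+\}$, where $B$ is the tile containing $y'_i$. Thus $y(Q_0)\ge y'$. By (3), its displacement is at most
$$\tfrac K{K-1}D'+Kn'\le(1+4/K)D+Kn'.$$
The links selecting $i$ have total size at most $2(y'_i-a_i)$. Therefore
$$M:=\sum_\sigma Q_0(\sigma)|\sigma|\le2D'\le3D.$$

Using distances in the adjacency graph, put
$$g(\sigma)=\max_{\sigma'}Q_0(\sigma')\,\gamma^{\operatorname{dist}(\sigma,\sigma')}.$$
Then $Q_0\le g\le n$, and $g(\sigma)\ge\gamma g(\sigma')$ for adjacent links. At most $\Delta^d$ links lie at distance $d$ from $\sigma'$, and each has size at most $2^d|\sigma'|$. Consequently
$$\sum_\sigma g(\sigma)|\sigma|\le M\sum_{d\ge0}(2\Delta\gamma)^d\le(1+\eta)M.$$

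Let $\xi(\sigma)$ be the least integer, not below $-1$, with $(1+\eta)^{\xi(\sigma)}\ge g(\sigma)$. This labeling is smooth. Its quota satisfies $Q_0\le Q\le(1+\eta)g$, since $Q_0$ is integral and the label $-1$ gives quota zero. Hence
$$\sum_\sigma\big(Q(\sigma)-Q_0(\sigma)\big)|\sigma|\le3\eta M.$$
Raising the quota of $\sigma$ by one moves at most one point, to the right, by at most $2K|\sigma|$. So $y(Q)\ge y(Q_0)$, and the additional displacement is at most $6K\eta M\le18D/K$. □

Apply the lemma to every group of an optimal placement. We obtain smooth labelings whose placement is sufficient and costs at most

$$(1+22/K)\mathrm{OPT}+C/K\le(1+24/K)\mathrm{OPT}.\tag{5}$$

It remains to search for them. Return to the original coordinates. Let $t_1<\dots<t_m$ be the starts, limits, numbers $\omega_i$ and ends of spans of all groups. Every position in (4) occurs in this list. Choose numbers $\tau_0<t_1<\tau_1<\dots<t_m<\tau_m$. A link is *active* at $s$ if its span contains $\tau_s$. A *state* at $s$ consists of a smooth labeling of the active links of each group.

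There are few states. A group has $O(K^2)$ active links on each level. If $(A,B)$ is active and has level below $\nu-1$, then the links $(\hat A,B')$ are active too. The active links of a group therefore form a connected graph. A smooth labeling is determined by one label and the differences along a spanning tree. Since $\nu=O(\log(Kn))$, the number of states at $s$ is at most
$$(Kn)^{O(\kappa K^2\log K)}.$$

A state determines the number $N_G(s)$ of points of each group $G$ that lie to the left of $\tau_s$. Indeed, a point of $R$ with $a_i>\tau_s$ stays to the right. A point of $R$ with $a_i<\tau_s$ passes $\tau_s$ exactly when $b_i>\tau_s$ and either $\omega_i>\tau_s$ or an active link selects it. The same holds for $L$ by reflection. Let $N_L(s)$ and $N_R(s)$ be the totals for the sides, and let $N_G^0(s)$ be the count at the starts.

Join a state at $s-1$ to a state at $s$ if they agree on their common links. Give this arc the *weight*
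$$\sum_{j=N_L(s-1)+1}^{N_L(s)}\lambda_{j+N_R(s-1)}.$$
For $0<s<m$, give a state at $s$ the *cost*
$$(t_{s+1}-t_s)\sum_Gc_G\,|N_G(s)-N_G^0(s)|,$$
where $c_G$ is the unit cost of $G$.

Each link is active at consecutive indices. A path through all layers therefore defines labelings, and hence a placement. Its weight is $\Lambda_L$ by (1). Its cost is the cost of the placement, because the points of a group all move in one direction. Conversely, every choice of smooth labelings defines such a path.

**Algorithm 1** Approximates the point problem.

> **Input:** An instance, a number $C$ satisfying (2), and $0<\varepsilon\le1/2$.
>
> 1. Put $K=\lceil26/\varepsilon\rceil$ and build the layered network.
> 2. Round each state cost up to a multiple of $C/(Km)$.
> 3. Layer by layer, compute the least weight of a path to each state for each rounded total cost up to $8C$.
> 4. Among complete paths of weight at most $\Lambda/2$, take one of least rounded cost.
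>
> **Output:** The placement (4) of this path.

Step 3 considers at most $8Km+1$ costs per state. Rounding adds at most $C/K$ to a path. By (5), the output is sufficient and costs at most $(1+26/K)\mathrm{OPT}$.

**Theorem 4.3.** *For $0<\varepsilon\le1/2$, the point problem with $\kappa$ distinct unit costs can be approximated within $1+\varepsilon$ in time $(n/\varepsilon)^{O(\kappa\varepsilon^{-2}\log(1/\varepsilon))}$ times a polynomial in the input length.*

### 4.2. One-sided Case

If only one side can move, we use a decomposition by latest deadline that is familiar from unit-job scheduling; see Baptiste [4].

**Theorem 4.4.** *The uniform-cost point problem has an FPTAS if $a_i=b_i$ for all points of one side.*

*Proof.* After a reflection, we may assume that the mobile side moves to the right. By the appropriate expression in (1), $\Lambda_L$ is a constant plus $\sum_r\varphi(r,y_{(r)})$. Here $y_{(r)}$ runs through the sorted positions of the mobile side, and $\varphi$ is known.

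Put $\delta=\varepsilon C/(4n)$. Round each displacement in an optimal placement up to a multiple of $\delta$, stopping at the limit. This costs at most $n\delta$, and all positions now lie in
$$Z=\big\{\min\{b_i,a_i+j\delta\}:\ i\text{ mobile},\ 0\le j\le\lceil4n/\varepsilon\rceil\big\}.$$
Number the mobile points by nondecreasing limit. All placements with this multiset of positions have the same cost and the same $\Lambda_L$. Choose one that maximizes $\sum_i i\,y_i$. Then
$$i<j,\quad a_i\le y_j\quad\Longrightarrow\quad y_i\le y_j,\tag{6}$$
since otherwise the two positions could be exchanged.

For $s,t\in Z\cup\{-\infty\}$, the subproblem $(j,s,t,r)$ places the points $i\le j$ with $s<a_i\le t$ in $Z\cap(s,t]$, where they receive the ranks $r+1,r+2,\dots$. For each value of $\sum\lceil(y_i-a_i)/\delta\rceil$ up to $4n/\varepsilon+2n$, we store the least sum of terms $\varphi$ produced by the following recursion.

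If $j=0$, there is nothing to place. If $a_j\notin(s,t]$, pass to $j-1$. Otherwise try every $\tau\in Z$ with $a_j\le\tau\le\min\{b_j,t\}$, and put
$$r'=r+1+|\{i<j:s<a_i\le\tau\}|.$$
Place $j$ at $\tau$ with rank $r'$, and combine this with $(j-1,s,\tau,r)$ and $(j-1,\tau,t,r')$.

Every outcome is a placement with correct ranks. By (6), the chosen placement is a possible outcome. Its rounded cost is at most $\mathrm{OPT}+2n\delta\le(1+\varepsilon)\mathrm{OPT}$. The tables have size polynomial in $n$ and $1/\varepsilon$. □

## 5. The Inverse Problem on the Remaining Classes of Trees

### 5.1. Approximation Algorithms

**Theorem 5.1.** *Let $\mathcal T$ be closed under contraction, with $1\le h=h(\mathcal T)<\infty$. Then $\mathrm{Inv}(\mathcal T)$ has a polynomial-time $(h+\varepsilon)$-approximation for every fixed $\varepsilon>0$. If $h=1$ and $\mathcal T$ misses some double star, it has an FPTAS.*

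*Proof.* Take $k$ as in (S). By Theorem 3.3, we may assume that both sides have at least $k$ vertices. Call an edge *heavy* if more than $h$ vertices lie below it, and *light* otherwise. The subtrees below the lowest heavy edges are disjoint. By (S), the heavy edges therefore form a union of fewer than $2k$ paths from $v^*$.

Let $x$ be normal and optimal. On each of these paths, $x$ is determined by its total, because the edges are filled from the top. Round each total up to a multiple of $\varepsilon C/(2k)$, stopping at the capacity of the path. Fill each path from the top, and let $\hat x$ be the edgewise maximum. Then $\hat x\ge x$ on the heavy edges, and the extra cost is at most $\varepsilon C$. There are at most $(2k/\varepsilon+2)^{2k}$ candidates for $\hat x$, and we try them all.

For each candidate, form a point problem. A vertex starts at its distance under $\hat x$. It may move, in the direction of its side, by at most the sum of the bounds of the light edges above it.

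A light edge moves at most $h$ vertices. For the correct candidate, the light part of $x$ thus gives a sufficient placement of cost at most $h\sum_{e\text{ light}}x_e$.

Conversely, take any sufficient placement. For each vertex separately, distribute its displacement over the light edges above it, within their bounds. Take the edgewise maximum of these vectors. It moves every vertex at least as far as the placement does, and it costs no more.

With Theorem 4.3, we obtain a sufficient modification of cost at most
$$\sum_{e\text{ heavy}}x_e+\varepsilon C+(1+\varepsilon)h\sum_{e\text{ light}}x_e\le\big(h+(h+2)\varepsilon\big)\mathrm{OPT}.$$
Rescaling $\varepsilon$ proves the first claim.

For the second claim, enlarge $k$ so that $D_k\notin\mathcal T$. One side has fewer than $k$ leaves, since otherwise $T$ contracts to $D_k$. Declare all edges of that side heavy. Fewer than $2k$ paths still cover the heavy edges, and that side is now immobile in the point problem. Use Theorem 4.4 in place of Theorem 4.3. □

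**Corollary 5.2.** *On unweighted caterpillars the inverse convex ordered 1-median problem has a PTAS, even if the unit costs take any fixed number $\kappa$ of positive values.*

*Proof.* If $v^*$ has degree one, then $R=\{v^*\}$ and $\Lambda_L$ cannot change. Otherwise the heavy edges for $h=1$ form at most two edge-disjoint paths from $v^*$. The argument of Lemma 3.1 applies among the edges of one path that have equal unit cost. Hence at most $2\kappa$ totals describe the heavy part of an optimum. Guess their costs up to $\varepsilon C/(2\kappa)$, rounding upwards. Each light edge moves one leaf, so the remaining task is a point problem covered by Theorem 4.3. □

### 5.2. Hardness Results

In the constructions below, an edge has zero bounds unless stated otherwise. We first show that the target $\Lambda/2$ can be replaced by any other number.

**Lemma 5.3.** *Let $L$ be a branch, let $\Theta<\Lambda_L(0)$, and let $j\ge1$. After attaching $j$ new vertices to each side in any prescribed way, we can choose their distances and extend $\lambda$ so that $x$ is sufficient in the new instance exactly when $\Lambda_L(x)\le\Theta$ in the old one.*

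*Proof.* Place the new vertices so far away and so far apart that they occupy the last $2j$ ranks, in a fixed order, under every modification. Put $\beta=\Lambda-2\Theta$. Let the farthest vertex lie in $L$ if $\beta\ge0$, and in $R$ otherwise. Give the last rank the multiplier $\lambda_n+|\beta|$, and the other new ranks the multiplier $\lambda_n$. The sum received by $L$ minus the sum received by $R$ is then
$$2\Lambda_L(x)-\Lambda+\beta=2(\Lambda_L(x)-\Theta).\qquad\square$$

**Lemma 5.4.** *Let $\mathcal T$ be closed under contraction, and let $h$ be an integer with $1\le h\le h(\mathcal T)$. There is a rooted tree $H$ with $h$ vertices such that, for all $m,a\ge1$, the class contains the tree obtained by joining one vertex to the roots of $m$ copies of $H$ and of an $a$-vertex tree $L_a$. Either all $L_a$ are paths rooted at an end, or all are stars rooted at the center.*

*Proof.* Take an $(h,k)$-rich tree with $k\ge2$. The vertices outside its $k+1$ pendant subtrees form a nonempty subtree, which we contract to one vertex. Contract each of the $k$ subtrees with at least $h$ vertices to exactly $h$ vertices. A fixed fraction of them have the same rooted shape.

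The remaining subtree has a root-leaf path with at least $\sqrt k$ vertices, or it has at least $\sqrt k$ leaves. So it contracts to a path or a star of at least that size. One shape and one of these two alternatives occur together for infinitely many $k$. Further contractions give all $m$ and $a$. □

We use an auxiliary problem $\mathrm{Cov}(h)$. There are items with prices $c_i>0$ and gates $1,\dots,a$. Each item is incident with at most $h$ gates. Gate $j$ is incident with $d_j$ items and has a nondecreasing gain function $g_j$ on $\{0,\dots,d_j\}$, with $g_j(0)=0$. Given $\Gamma>0$, we seek a cheapest set $F$ of items with $\sum_jg_j(d_j(F))\ge\Gamma$, where $d_j(F)$ counts the items of $F$ incident with $j$.

**Proposition 5.5.** *Under the assumptions of Lemma 5.4, $\mathrm{Cov}(h)$ reduces to $\mathrm{Inv}(\mathcal T)$ in polynomial time, preserving the optimum and every approximation factor.*

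*Proof.* Add private gates of gain zero so that each item has exactly $h$ gates. Take the tree of Lemma 5.4 with one copy of $H$ per item, with $L=L_a$, and with $v^*$ as the joining vertex. Choose $W>\max_ic_i$.

Put the $j$-th vertex of $L$ at distance $jW$, beginning with the root. Put the vertices of copy $i$ at the distances $jW-c_i$, where $j$ runs through the gates of item $i$, so that distances increase away from the root. The edge joining this copy to $v^*$ may be lengthened by at most $c_i$.

Given a modification $x$, let $F$ be the set of items whose edge is saturated. The price of $F$ is at most the cost of $x$, and every $F$ arises at exactly its price. A vertex starting at $jW-c_i$ stays in $((j-1)W,jW]$, and it precedes the $j$-th vertex of $L$ exactly when $i\notin F$. That vertex of $L$ therefore has rank $r_j-d_j(F)$, where $r_j=1+\sum_{j'\le j}(d_{j'}+1)$.

Let $G$ be the largest value of any gain function. Put $\lambda_1=0$ and
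$$\lambda_{r_j-s}=jG-g_j(s)\qquad(0\le s\le d_j).$$
These multipliers are nonnegative and nondecreasing, and
$$\Lambda_L(x)=\Lambda_L(0)-\sum_jg_j(d_j(F)).$$
Apply Lemma 5.3 with $\Theta=\Lambda_L(0)-\Gamma$, adding one copy of $H$ and $h$ vertices of the path or star. □

We recall the *Small-Set Expansion Hypothesis* of Raghavendra and Steurer [17]. Consider a regular, possibly weighted, graph with $N$ vertices and symmetric transition matrix $P$. For a vertex set $S$, write $P(S)=\sum_{v,w\in S}P(v,w)$. The hypothesis says that for every $\eta>0$ there is $\delta>0$ such that, with $s=\delta N$, it is *NP*-hard to distinguish the following cases:

- **Yes:** some set $S$ of $s$ vertices has $P(S)\ge(1-\eta)s$.
- **No:** every set $S$ of $s$ vertices has $P(S)\le\eta s$.

The proof of part 4 below extends to $h$-tuples the factor-two hardness of Gandhi and Kortsarz [9] for choosing vertices that touch few edges.

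**Theorem 5.6.** *Let $\mathcal T$ be closed under contraction.*

1. *If $h(\mathcal T)\ge1$, then $\mathrm{Inv}(\mathcal T)$ is NP-hard.*
2. *If $h(\mathcal T)\ge2$, it is NP-hard to approximate within some constant greater than one.*
3. *If $h(\mathcal T)=\infty$, it is NP-hard to approximate within every constant.*
4. *If $h(\mathcal T)\ge h\ge2$ for an integer $h$, and the Small-Set Expansion Hypothesis holds, it is NP-hard to approximate within every constant below $h$.*

*Proof.* By Proposition 5.5, it suffices to treat $\mathrm{Cov}(h)$.

*Part 1.* Given an instance of Partition, create an item and a private gate for each number, with price and gain equal to that number. Let $\Gamma$ be half the sum. The optimum equals $\Gamma$ exactly when a partition exists.

*Part 2.* Petrank [16] proved the following for some $\varepsilon_0>0$. Given triples on $3q$ elements, it is *NP*-hard to distinguish the existence of $q$ disjoint triples from the absence of $(1-\varepsilon_0)q$ disjoint triples.

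Let the gates be the triples and the elements, and let the items be their incidences, each of price one. A triple gains $3$ if all its items are chosen, and $0$ otherwise. An element gains $1$ if at least one of its items is chosen. Put $\Gamma=6q$. A family of $q$ disjoint triples gives a solution of price $3q$.

Conversely, let $F$ be feasible with $|F|\le3q+r$. The elements gain at most $3q$, so at least $q$ triples are complete. The triples gain at most $3q+r$, so at least $3q-r$ elements are touched. Keep one item at each touched element. This discards at most $2r$ items and leaves at least $q-2r$ complete triples, which are disjoint. The resulting gap is $1+\varepsilon_0/6$.

*Part 3.* Set Cover with sets of size at most $h$ is a special case of $\mathrm{Cov}(h)$: take $g_j(d)=\min\{d,1\}$ and $\Gamma=a$. By Trevisan [18], it is *NP*-hard to approximate within $\ln h-O(\ln\ln h)$. This factor is unbounded in $h$.

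*Part 4.* Take an instance of small-set expansion with $s\ge2$, and let its vertices be the gates. Create an item for each tuple $(v,w_1,\dots,w_h)$ with $\prod_iP(v,w_i)>0$. This product is its price, and its gates are $w_1,\dots,w_h$. A gate gains $1$ if all its items are chosen, and $0$ otherwise. Put $\Gamma=s$. The optimum is
$$\min_{|S|=s}\ \sum_v\big(1-(1-\alpha_v)^h\big),\qquad\text{where }\alpha_v=\sum_{w\in S}P(v,w).$$
Note that $\sum_v\alpha_v=s$. In the yes-case, the optimum is at most $s+h\sum_{v\notin S}\alpha_v\le(1+h\eta)s$.

Consider the no-case. A random $s$-subset of a set $S'$ with $|S'|\ge s$ contains any given pair with probability at least $s^2/(2|S'|^2)$. Hence $P(S')\le2(|S'|/s)^2\eta s$. Fix $S$ and $0<\gamma<1$, and put $U=\{v:\alpha_v>\gamma\}$. Then $|U|\le s/\gamma$, so
$$\sum_{v\in U}\alpha_v\le P(U\cup S)\le2(1+1/\gamma)^2\eta s.$$
For $v\notin U$ we have $1-(1-\alpha_v)^h\ge h\alpha_v(1-\gamma)^{h-1}$. The optimum is therefore at least
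$$hs\,(1-\gamma)^{h-1}\big(1-2(1+1/\gamma)^2\eta\big).$$
Choosing first $\gamma$ and then $\eta$ small makes the ratio between the two cases arbitrarily close to $h$. □

The last ingredient of Theorem 2.4 shows that the scheme for caterpillars cannot be made fully polynomial.

**Theorem 5.7.** *The uniform-cost problem on unweighted double stars and their contractions is strongly NP-hard under Turing reductions. It has no FPTAS unless $P=NP$.*

*Proof.* See the Appendix. □

## 6. Conclusions and Outlook

We classified the uniform-cost inverse convex ordered 1-median problem on all classes of unweighted trees closed under contraction. Assuming $P\ne NP$, the classification identifies the classes with a polynomial algorithm, an FPTAS, a PTAS and a constant-factor approximation. Under the Small-Set Expansion Hypothesis, every finite approximation threshold is an integer, and every positive integer occurs. The following questions remain.

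- Does the problem on caterpillars have a PTAS when the number of distinct unit costs is unbounded?
- Can the lower bound $h-\varepsilon$ be derived from $P\ne NP$ alone?
- Is there a comparable classification for weighted vertices, where the monotonicity of (1) fails?

## Appendix

**Proof of Theorem 5.7.** Exact Cover by 3-Sets is *NP*-complete when the incidence graph of triples and elements is planar [8]. By treating components separately, we may assume that this graph is connected and that the number of elements is divisible by three.

*1. Ordering the incidences.* Draw the graph on the sphere and surround each triple by a small disk. Two triples that are consecutive around an element can be joined by a thin band that runs beside their two edges and avoids the graph. These bands can be drawn disjointly, and they connect all the disks. Keep a spanning tree of bands. The union of the disks and these bands is a topological disk. It contains all triples and no element, and its boundary crosses every edge exactly once.

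Number the edges $1,\dots,m$ along this boundary and call them *sites*. The sites are partitioned in two ways, by triples and by elements. Each partition is noncrossing, since disjoint arcs in a disk cannot have interleaved ends.

The *range* of a part is the interval from its first site to its last. Let $D_R(s)$ be the number of triples whose range contains $s$, and let $D_L(s)$ be the corresponding number of elements. We call these numbers *depths*.

Within the range of a part, the depth for its partition is minimal exactly at the part's own sites. Indeed, another part with a site in this range lies entirely between two consecutive sites of the given part. The range of every remaining part either contains the given range or misses it.

*2. The double star.* One center is $v^*$. The other lies at distance $1$ and, with its leaves, forms $L$. There are $J$ mobile leaves: six in $R$ for each triple and one in $L$ for each element. Thus $3$ divides $J$. Put $W=6J+m+6$.

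A mobile leaf is *at site $s$* if its distance is $sW$ for a leaf of $R$, or $sW+1$ for a leaf of $L$. The leaves of a triple start at its first site and may move up to its last. The leaf of an element starts at its last site and may move down to its first.

For each $s<m$, add three gadgets of $6J$ fixed leaves, with the following positive weights.

| Gadget | Leaves and distances | Weight |
|---|---|---|
| $R$-block | all in $R$, at $sW+1$ | $W-2-D_L(s)+D_L(s+1)$ |
| word | pattern $RRL$ repeated, at $sW+5,\dots,sW+4+6J$ | $3$ |
| $L$-block | all in $L$, at $(s+1)W$ | $W-1+D_R(s)-D_R(s+1)$ |

If $f$ fixed vertices precede a gadget, its *cut* is $f+3J$. Its *counter* is the number of vertices of $L$ whose rank exceeds the cut. Let $\lambda_j$ be the total weight of the gadgets with cut smaller than $j$. Then $\lambda$ is nondecreasing, and $\Lambda_L$ is the weighted sum of the counters.

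Under every modification, between $2J$ and $3J$ leaves of a gadget have rank at most its cut. So the cut always falls inside the gadget. Let $X_s$ count the mobile leaves of $R$ at distance less than $(s+1)W$. Let $Y_s$ count those of $L$ at distance at most $sW+1$. Put $N_s=X_s+Y_s$.

Up to additive constants, the counter of the $R$-block is $-Y_s$ and that of the $L$-block is $X_s$. If all mobile leaves are at sites, exactly $3J-N_s$ leaves of the word have rank at most its cut. Of these, $J-\lceil N_s/3\rceil$ lie in $L$. The counter of the word is then $-Y_s+\lceil N_s/3\rceil$, up to a constant.

*3. Minimizing $\Phi(x)=\sum_ex_e+\Lambda_L(x)$.* Suppose that a mobile leaf lies strictly between its positions at sites $s$ and $s+1$. Move it back, towards its start, to the nearest site. No block counter changes. Only the counter of word $s$ can change, by at most one, and only if the leaf had reached or passed the word. In that case the move saves more than $3$ in cost. Hence some minimizer of $\Phi$ has all mobile leaves at sites.

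For such a modification, the cost is a constant plus $W\sum_{s<m}(Y_s-X_s)$. Substituting the counters gives
$$\Phi=\text{const}+\sum_{s<m}\Big[\big(D_R(s)-D_R(s+1)\big)X_s+\big(D_L(s)-D_L(s+1)\big)Y_s+3\lceil N_s/3\rceil-N_s\Big].$$
Write $s(i)$ for the site of the mobile leaf $i$. Telescoping yields
$$\Phi=\text{const}+\sum_{i\in R\text{ mobile}}D_R(s(i))+\sum_{i\in L\text{ mobile}}D_L(s(i))+\sum_{s<m}\big(3\lceil N_s/3\rceil-N_s\big).$$

Let $\Phi_0$ be the value obtained by replacing each depth by its minimum over the leaf's range and dropping the last sum. It is computable in polynomial time, and $\Phi-\Phi_0$ is a nonnegative integer. By step 1, and since $3$ divides $J$, equality $\Phi=\Phi_0$ holds exactly when

- each mobile leaf is at a site of its own triple or element, and
- the number of mobile leaves at every site is divisible by three.

Suppose that these conditions hold. The three sites of a triple contain its six leaves, so they contain either none or all of its three element leaves. The triples of the second kind form an exact cover.

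Conversely, take an exact cover. Send each element leaf to its incidence with the covering triple. Put two leaves of each chosen triple at each of its sites. Put all six leaves of every other triple at its first site. Both conditions then hold.

Thus $\min\Phi=\Phi_0$ if an exact cover exists, and $\min\Phi\ge\Phi_0+1$ otherwise.

*4. Reduction to the inverse problem.* Let $\mathrm{OPT}_\Theta$ be the least cost of a modification with $\Lambda_L(x)\le\Theta$, or $\infty$ if there is none. Since $\Lambda_L$ is integral,
$$\min\Phi=\min\{\Theta+\mathrm{OPT}_\Theta:\ \Theta=0,1,\dots,\Lambda_L(0)\}.$$
For $\Theta=\Lambda_L(0)$ the cost is zero. For each smaller $\Theta$, Lemma 5.3 gives an equivalent inverse problem with one more leaf on each side.

There are polynomially many of these instances, and all their data are polynomially bounded integers. This proves strong *NP*-hardness. An FPTAS would determine every finite $\mathrm{OPT}_\Theta$ within additive error $1/2$ in polynomial time, and would therefore decide whether an exact cover exists. □
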